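# Private Aggregation in Hierarchical Wireless Federated Learning with Base Station Outages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical wireless federated learning, clients reach the federator through base stations, and each client is in range of only some of them. Egger, Hofmeister, Wachter-Zeh and Bitar showed how to aggregate gradients privately in one round, without pre-shared keys, when the federator colludes with $z_{\rm BS}$ base stations and $z_{\rm UE}$ clients. We ask what it costs to also survive the outage of $s$ base stations. The cost can be very high: on a ring of $n$ clients, tolerating one outage forces every link to carry $n-1$ times the size of a gradient. For one outage, we determine the optimal link load of every network, for all collusion thresholds. It equals $1/(\omega-1)$, where $\omega$ is the weak partition connectivity left by the worst coalition. For every $s<\omega$, an explicit scheme approaches the load $1/(\omega-s)$, which is optimal when the clients' connectivity sets overlap sufficiently. For arbitrary networks, we show that aggregation is possible exactly from connectivity $z_{\rm BS}+s+1$ on, while $z_{\rm BS}+2s+1$ is the least connectivity that guarantees a load independent of the network size.

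## I. Introduction

In federated learning, a federator trains a model using the sum of the gradients computed by $n$ clients. Private aggregation reveals this sum and nothing else. Egger et al. [1] study the problem in a wireless architecture where client $i$ can transmit only to a set $\mathcal U_i$ of base stations. Their scheme for full collusion takes one round. The clients send secret shares, the base stations add shares, and the federator decodes.

Base stations and their backhaul links can fail. The secret sharings considered in [1] have room for spare shares, but the cost of aggregating through outages is not analyzed there. If every client reaches every base station, $s$ spare shares protect against $s$ outages. One might expect a similarly small overhead in general.

A simple network shows otherwise. Place $n$ clients with gradients of length $d$ on a ring, with one base station between each two neighbors. Privacy against the federator alone needs at most $d$ symbols per link. So does tolerating one outage alone. We prove that both together need exactly $(n-1)d$ symbols per link. The sum must remain decodable wherever the ring is cut, so one client's message, together with the federator's observations, determines every partial sum. That message must therefore act as a key for $n-1$ gradients. This paper quantifies the effect in general networks.

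*Related work:* Hierarchical private aggregation with keys from a trusted dealer has been studied on trees [2], cyclic networks [3] and homogeneous networks [4]. Relay dropouts on trees are handled with two rounds in [5]. Closest to our question is the work of Lu et al. [6], who connect every client to all $b$ helpers and obtain the optimal load $1/(b-s-z_{\rm BS})$. Their model also covers first-hop failures, using links and keys among the helpers. In gradient coding [7], privacy against the federator costs no extra communication if the workers share enough keys [8]; groupwise keys are considered in [9]. We have neither a dealer nor full connectivity.

Without outages, Zhao and Sun [10] characterize feasibility with groupwise keys by hypergraph connectivity, and Sun [11] finds the capacity of interactive summation on complete networks. Bounds indexed by partitions are classical in secret key agreement [12], and our bound for $s=0$ is of that type. Our subject is the case $s\ge1$, for which we know of no earlier exact result on general topologies.

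Our scheme uses the coset coding of Ozarow and Wyner [13]. Its analysis borrows from list decoding, where weak partition connectivity governs the agreement patterns of Reed–Solomon codewords [14]–[16]. We use in particular the folded Wronskian argument of Guruswami and Kopparty [17] and the geometric view of agreement hypergraphs of Chen and Zhang [18].

*Contributions:* Our main tool is a lower bound, valid for nonlinear schemes, that combines a different outage pattern for every edge of a spanning tree. We match it with an explicit linear scheme. This gives the optimal link load of all networks for one outage. For any number of outages, it gives the optimal load of a class that contains every network on which the full-collusion scheme of [1] can be run with $s$ spare shares. We then exhibit networks whose total cost is quadratic in $n$, and find the exact connectivity that excludes this behavior.

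*Outline:* Section II contains preliminaries. Section III gives the model and the lower bound. Section IV presents the scheme and the optimal load. Section V treats rings and the connectivity threshold, and Section VI concludes.

## II. Preliminaries

*Notation:* We write $[n]=\{1,\dots,n\}$. A set used as a subscript denotes a tuple for random variables and a union for sets, e.g., $\mathcal U_{\mathcal A}=\bigcup_{i\in\mathcal A}\mathcal U_i$. Entropies are taken to base $q$.

*Partition Connectivity:* We use a standard notion of hypergraph connectivity, see, e.g., [16]. Clients will be the vertices and base stations the hyperedges.

**Definition 1** (Weak Partition Connectivity). Let $(\mathcal T_i)_{i\in\mathcal H}$ be subsets of $[b]$, with $|\mathcal H|\ge2$. For a partition $\mathcal P$ of $\mathcal H$ into $p$ nonempty parts, let $m_u$ be the number of parts containing some $i$ with $u\in\mathcal T_i$, and let
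$$\Delta(\mathcal P)=\sum_{u\in[b]}\max\{m_u-1,0\}.$$
The weak partition connectivity of the family is the minimum of $\Delta(\mathcal P)/(p-1)$ over all partitions with $p\ge2$.

*Folded Evaluation Points:* Let $\ell\ge1$, let $Q>b\ell$ be a power of $q$, and let $\gamma$ generate $\mathbb F_Q^\times$. To each $u\in[b]$ we assign the points
$$\alpha_{u,t}=\gamma^{(u-1)\ell+t-1},\qquad t\in[\ell].$$
These $b\ell$ points are distinct. The next statement follows by the methods of [17], [18]. Appendix A gives a full proof.

**Proposition 1** (Local Agreement Implies Equality). *Let $2\le|\mathcal H|\le n$, let $(\mathcal T_i)_{i\in\mathcal H}$ have weak partition connectivity at least $\omega>0$, and let $1\le k\le\omega(\ell-n+2)$. Suppose that polynomials $f_i\in\mathbb F_Q[X]$ of degree less than $k$ satisfy $f_i(\alpha_{u,t})=f_{i'}(\alpha_{u,t})$ for all $u\in\mathcal T_i\cap\mathcal T_{i'}$ and $t\in[\ell]$. Then all $f_i$ are equal.*

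## III. Wireless System Architecture With Outages

There are $n\ge2$ clients, $b$ base stations and a federator. Client $i$ holds $\mathbf g_i\in\mathbb F_q^d$ and sends a message $\mathbf x_{i,u}$ of $L_{i,u}$ symbols to each $u\in\mathcal U_i\subseteq[b]$. Base station $u$ then sends an output $\mathbf y_u$ of $L_u$ symbols to the federator. Each message is an arbitrary function of what its sender holds, including independent private randomness. As in the full-collusion scheme of [1], there are no pre-shared keys, no feedback and no messages between base stations.

*Outage Model:* For every $\mathcal W\subseteq[b]$ with $|\mathcal W|\le s$, the sum $\sum_i\mathbf g_i$ must be a function of $(\mathbf y_u)_{u\notin\mathcal W}$. The senders do not know $\mathcal W$.

*Adversary Model:* All parties are honest but curious. A *coalition* consists of the federator, a set $\mathcal B$ of at most $z_{\rm BS}$ base stations, and a set $\mathcal C$ of at most $z_{\rm UE}\le n-2$ clients. Its observation $\mathcal O$ is everything its members hold. This includes all $b$ outputs, since no outage need occur. The honest clients are $\mathcal H=[n]\setminus\mathcal C$.

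*Privacy Measure:* Let $\mathbf g^\Sigma=\sum_{i\in\mathcal H}\mathbf g_i$. Following [1], we require for every coalition and every gradient distribution that
$$\mathrm I(\mathcal O;\mathbf g_{\mathcal H}\mid \mathbf g^\Sigma,\mathbf g_{\mathcal C})=0.\tag{1}$$
Equivalently, for fixed gradients the distribution of $\mathcal O$ depends only on $(\mathbf g^\Sigma,\mathbf g_{\mathcal C})$.

*Communication Cost:* The total cost $C$ is the sum of all message lengths. The *load* $R$ is the largest message length divided by $d$. We write $R^*$ for the infimum of $R$ over all $d$ and all schemes.

Throughout, $\omega$ denotes the minimum, over all coalitions, of the weak partition connectivity of $(\mathcal U_i\setminus\mathcal B)_{i\in\mathcal H}$. It does not depend on $s$.

**Theorem 1** (Lower Bound on the Communication Cost). *Fix a coalition and a partition $\mathcal P=\{\mathcal P_1,\dots,\mathcal P_p\}$ of $\mathcal H$ with $p\ge2$. Let $\mathcal V_j=\mathcal U_{\mathcal P_j}\setminus\mathcal B$, $\mathcal V=\mathcal V_{[p]}$ and $m_u=|\{j:u\in\mathcal V_j\}|$. Take a tree on $[p]$ and label each edge $e=\{j,j'\}$ with a set $\mathcal W_e\subseteq\mathcal V_j\cap\mathcal V_{j'}$ of size at most $s$. Let $\tau_u$ be the number of labels containing $u$. Then every scheme satisfies*
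$$\sum_{u\in\mathcal V}(m_u-1-\tau_u)L_u\ge(p-1)d,\tag{2}$$
*and consequently*
$$R\Big(\Delta(\mathcal P)-\sum_e|\mathcal W_e|\Big)\ge p-1.\tag{3}$$

Only $s$ base stations fail at a time, but the bound subtracts $p-1$ outage patterns at once.

*Proof.* Let the gradients be independent and uniform, and put $\sigma_j=\sum_{i\in\mathcal P_j}\mathbf g_i$. Assign each $u\in\mathcal V$ to any one $j$ with $u\in\mathcal V_j$. Let $Z_j$ consist of the gradients and randomness of the clients in $\mathcal P_j$ and the randomness of the base stations assigned to $j$. Let $E$ consist of everything held by $\mathcal B$ and $\mathcal C$, together with the outputs $\mathbf y_u$ for $u\notin\mathcal V$.

Base stations outside $\mathcal V\cup\mathcal B$ hear only colluding clients. Hence $E$ is equivalent to a variable independent of $Z_{[p]}$, together with one function of each $Z_j$, namely its messages to $\mathcal B$. It follows that the $Z_j$ are independent given $E$. Also, each $\mathbf y_u$ is a function of $E$ and of those $Z_j$ with $u\in\mathcal V_j$.

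Write $L(\mathcal D)=\sum_{u\in\mathcal D}L_u$. For $\mathcal A\subseteq[p]$ and $\mathcal D\subseteq\mathcal V$, define
$$\eta(\mathcal A,\mathcal D)=\mathrm H\big(\sigma_{\mathcal A}\mid E,Z_{[p]\setminus\mathcal A},\mathbf y_{\mathcal V\setminus\mathcal D}\big),\qquad \psi(\mathcal A,\mathcal D)=\eta(\mathcal A,\mathcal D)+L(\mathcal V_{\mathcal A}\setminus\mathcal D).$$
Note that $\psi(\emptyset,\mathcal D)=0$. We establish three properties.

*(i) If $\mathcal D'\subseteq\mathcal D$, then $\psi(\mathcal A,\mathcal D)\le\psi(\mathcal A,\mathcal D')$.*

Outputs outside $\mathcal V_{\mathcal A}$ are determined by $(E,Z_{[p]\setminus\mathcal A})$. Revealing the outputs in $\mathcal D\setminus\mathcal D'$ therefore lowers $\eta$ by at most $L(\mathcal V_{\mathcal A}\cap(\mathcal D\setminus\mathcal D'))$. The second term of $\psi$ grows by exactly this amount.

*(ii) If $\mathcal A\cap\mathcal A'=\emptyset$, then $\psi(\mathcal A\cup\mathcal A',\mathcal D)\le\psi(\mathcal A,\mathcal D)+\psi(\mathcal A',\mathcal D)$.*

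Let $K$ be the conditioning in $\eta(\mathcal A\cup\mathcal A',\mathcal D)$. Since $\sigma_j$ is a function of $Z_j$, the chain rule gives
$$\begin{aligned}\eta(\mathcal A\cup\mathcal A',\mathcal D)-\eta(\mathcal A,\mathcal D)-\eta(\mathcal A',\mathcal D)
&=\mathrm I(\sigma_{\mathcal A};Z_{\mathcal A'}\mid K)+\mathrm I(Z_{\mathcal A};\sigma_{\mathcal A'}\mid K,\sigma_{\mathcal A})\\
&\le \mathrm I(Z_{\mathcal A};Z_{\mathcal A'}\mid K).\end{aligned}$$
Put $\mathcal J=(\mathcal V_{\mathcal A}\cap\mathcal V_{\mathcal A'})\setminus\mathcal D$, and let $K_0$ be $K$ without $\mathbf y_{\mathcal J}$. No output in $K_0$ depends on both $Z_{\mathcal A}$ and $Z_{\mathcal A'}$, so these are independent given $K_0$. Thus
$$\mathrm I(Z_{\mathcal A};Z_{\mathcal A'}\mid K)\le \mathrm I(Z_{\mathcal A};Z_{\mathcal A'},\mathbf y_{\mathcal J}\mid K_0)\le L(\mathcal J).$$
Inclusion–exclusion for $L$ now gives (ii).

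*(iii) If $c\in\mathcal A$, $\mathcal W\subseteq\mathcal V_c$ and $|\mathcal W|\le s$, then $\psi(\mathcal A,\mathcal W)\le\psi(\mathcal A\setminus\{c\},\mathcal V_c)+L(\mathcal V_c\setminus\mathcal W)$.*

The conditioning in $\eta(\mathcal A,\mathcal W)$ contains all outputs outside $\mathcal W$. It determines the total sum, and hence $\sum_{j\in\mathcal A}\sigma_j$. So we may drop $\sigma_c$ without changing the entropy. Removing the outputs in $\mathcal V_c$ from the conditioning then gives
$$\eta(\mathcal A,\mathcal W)\le \mathrm H\big(\sigma_{\mathcal A\setminus\{c\}}\mid E,Z_{[p]\setminus\mathcal A},\mathbf y_{\mathcal V\setminus\mathcal V_c}\big).$$
All variables on the right are functions of $E$ and $(Z_j)_{j\ne c}$, so conditioning on $Z_c$ changes nothing. The right side thus equals $\eta(\mathcal A\setminus\{c\},\mathcal V_c)$. Finally, $\mathcal V_{\mathcal A}\setminus\mathcal W$ is the disjoint union of $\mathcal V_{\mathcal A\setminus\{c\}}\setminus\mathcal V_c$ and $\mathcal V_c\setminus\mathcal W$. This proves (iii).

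Now root the tree. Let $\mathcal A_c$ consist of $c$ and its descendants. Let $\mathcal W_c$ be the label of the edge from $c$ to its parent, with $\mathcal W_c=\emptyset$ at the root. For each child $a$ of $c$ we have $\mathcal W_a\subseteq\mathcal V_c$. Applying (iii), (ii) and (i) in this order gives
$$\psi(\mathcal A_c,\mathcal W_c)\le L(\mathcal V_c\setminus\mathcal W_c)+\sum_{a\text{ child of }c}\psi(\mathcal A_a,\mathcal W_a).$$
By induction from the leaves,
$$\psi(\mathcal A_c,\mathcal W_c)\le\sum_{j\in\mathcal A_c}L(\mathcal V_j\setminus\mathcal W_j).\tag{4}$$

Since $(E,\mathbf y_{\mathcal V})$ is a function of $\mathcal O$, privacy gives $\eta([p],\emptyset)\ge \mathrm H(\sigma_{[p]}\mid\mathbf g^\Sigma,\mathbf g_{\mathcal C})=(p-1)d$. At the root, (4) therefore yields
$$(p-1)d+L(\mathcal V)\le\sum_jL(\mathcal V_j)-\sum_eL(\mathcal W_e),$$
which is (2). The edges whose labels contain $u$ form a forest on $m_u$ vertices, so $\tau_u\le m_u-1$. All coefficients in (2) are thus nonnegative, and $L_u\le Rd$ gives (3). ∎

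## IV. Private Aggregation With Outages

Assume $\omega>s$. Choose positive integers $\ell$ and $k$ with
$$s\ell<k\le\omega(\ell-n+2),\tag{5}$$
which is possible for all large $\ell$. Take $\mathbb F_Q$ and the points $\alpha_{u,t}$ from Section II. We view a gradient as $k-s\ell$ symbols of $\mathbb F_Q$; longer gradients are processed in independent blocks.

A word $\mathbf x\in\mathbb F_Q^{b\ell}$ has one block $(x_{u,t})_{t\in[\ell]}$ per base station. Its syndrome is
$$\operatorname{syn}(\mathbf x)=\Big(\sum_{u,t}x_{u,t}\,\alpha_{u,t}^{\,j}\Big)_{j=0}^{k-1}\in\mathbb F_Q^k.$$

*a) Encoding by the Clients:* Client $i$ draws $\mathbf x_i$ uniformly among the words that vanish outside the blocks in $\mathcal U_i$ and satisfy
$$\operatorname{syn}(\mathbf x_i)=(\mathbf 0_{s\ell},\mathbf g_i).$$
It sends block $u$ to base station $u\in\mathcal U_i$. Such words exist: the partition separating $i$ from all other clients shows $\omega\le|\mathcal U_i|$, so the Vandermonde system has $\ell|\mathcal U_i|\ge k$ unknowns.

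*b) Aggregation by the Base Stations:* Each base station outputs the sum of all blocks it receives. Unlike in [1], shares are added even when their senders use different sets of base stations.

*c) Decoding by the Federator:* The outputs form the word $\mathbf y=\sum_i\mathbf x_i$, whose syndrome is $(\mathbf 0_{s\ell},\sum_i\mathbf g_i)$. An outage erases at most $s\ell$ coordinates. The federator recovers them from the first $s\ell$ syndrome equations, which form a Vandermonde system. The remaining syndrome entries are the desired sum.

### A. Privacy Analysis

**Theorem 2** (Privacy With Full Collusion). *Under (5), the scheme satisfies (1) for every coalition.*

The proof is in Appendix B. It shows that any leak would give distinct polynomials, one per honest client, that agree on all shared honest base stations. Proposition 1 rules this out.

### B. Analysis of Communication Cost

**Definition 2** (Linked Network). A network is *$s$-linked* if, for every $\mathcal C$ with $|\mathcal C|\le z_{\rm UE}$, the following graph on $[n]\setminus\mathcal C$ is connected: join $i$ and $i'$ when $|\mathcal U_i\cap\mathcal U_{i'}|\ge z_{\rm BS}+s$.

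**Theorem 3** (Optimal Load). *Every network with $\omega>s$ satisfies $R^*\le1/(\omega-s)$. If $s\le1$, or if the network is $s$-linked, then a scheme exists if and only if $\omega>s$, and in that case*
$$R^*=\frac1{\omega-s}.$$

*Proof.* The scheme has load $\ell/(k-s\ell)$. With $k=\lfloor\omega(\ell-n+2)\rfloor$, this tends to $1/(\omega-s)$ as $\ell\to\infty$.

For the converse, take a coalition and a partition with $\Delta(\mathcal P)=\omega(p-1)$. Join two parts if $|\mathcal V_j\cap\mathcal V_{j'}|\ge s$. If this graph is connected, it has a spanning tree with labels of size exactly $s$, and (3) becomes $R(\omega-s)\ge1$. The graph is connected when $s=0$ or the network is $s$-linked.

It remains to treat $s=1$ with a disconnected graph. Then the parts can be merged into two parts with no common honest base station. Hence $\omega=0$, and (3) shows that no scheme exists. ∎

**Remark 1** (Exact Attainment). The load $1/(\omega-s)$ is attained at a finite $d$ with non-explicit evaluation points. We use [16, Thm. 2.11], which is implicit in [15]. Consider a hypergraph of weak partition connectivity at least $k$, with one indeterminate evaluation point per hyperedge. Give each vertex an unknown polynomial of degree less than $k$, and set the last one to zero. The theorem states that the linear system expressing agreement on all hyperedges has full column rank.

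Apply it with $\ell$ copies of each honest base station, where $k=\omega\ell$ is an integer. Each coalition gives a nonzero maximal minor. Over a large enough extension field, there are distinct points at which none of these minors vanishes. This replaces Proposition 1 in the proof of Theorem 2.

**Remark 2** (Networks Covered). The full-collusion scheme of [1] partitions the clients into groups in two ways, and each group uses a common set of base stations. It requires every nonempty proper union of groups of one partition to differ from every union of groups of the other in more than $z_{\rm UE}$ clients. With $s$ spare shares, each common set has more than $z_{\rm BS}+s$ elements.

Such a network is $s$-linked. Otherwise, take a component $\mathcal A\ne\mathcal H$ of the graph in Definition 2. In each partition, the union of the groups meeting $\mathcal A$ intersects $\mathcal H$ exactly in $\mathcal A$. The two unions then differ only within $\mathcal C$, a contradiction.

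**Remark 3** (Altered Outputs). Tolerating $s$ outages means that output words with different sums differ at more than $s$ base stations. Hence the case $s=1$ of Theorem 3 also gives the optimal load for guaranteeing that one base station altering its output can never make the federator accept a wrong sum.

### C. Numerical Evaluation

**Example 1.** The network of [1, Example 1] has six clients, five base stations and 29 links, with $z_{\rm BS}=2$, $z_{\rm UE}=1$ and $s=0$. Cyclically consecutive clients share at least three base stations. The honest clients therefore stay connected after any coalition is removed, which gives $\omega\ge1$. One client reaches only three base stations, so $\omega=1$. Thus $R^*=1$, and Remark 1 gives total cost $29d$, compared with $48d$ in [1].

**Example 2.** Let $b=n$ and $\mathcal U_i=\{i,\dots,i+w-1\}$ modulo $n$, where $2\le w\le n$ and $s<w$. Let $z_{\rm BS}=z_{\rm UE}=0$. This network is $s$-linked. Every nonempty set $\mathcal A$ of clients satisfies
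$$|\mathcal U_{\mathcal A}|-|\mathcal A|\ge\min\{n-|\mathcal A|,\,w-1\}\ge\frac{(w-1)(n-|\mathcal A|)}{n-1},$$
with equality for singletons. Summing over the parts of a partition gives $\omega=n(w-1)/(n-1)$, so
$$R^*=\frac{n-1}{n(w-1-s)+s}.$$
For $n=100$ and $w=4$, this compares as follows with the cut-set bound for a single client.

| Outages $s$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| Cut-set bound $1/(w-s)$ | 0.25 | 0.33 | 0.50 | 1 |
| Optimal load $R^*$ | 0.33 | 0.49 | 0.97 | 33 |

The case $w=s+1$ is the cyclic placement of gradient coding [7]. There, for $s\ge1$, privacy without pre-shared keys raises the load from $1$ to $(n-1)/s$.

## V. Communication Cost and Connectivity

Define the *connectivity* $\kappa$ as the minimum of $|\mathcal U_{\mathcal A}\cap\mathcal U_{\mathcal A'}|$ over all $\mathcal C$ with $|\mathcal C|\le z_{\rm UE}$ and all partitions $\{\mathcal A,\mathcal A'\}$ of $[n]\setminus\mathcal C$ into two nonempty parts. We show that $\kappa$ decides feasibility, and determine when it also bounds the load.

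### A. Networks With Quadratic Cost

Let $1\le v\le s$ and $N\ge3$. A *ring network* has $N$ sites with $z_{\rm UE}+1$ clients each, so $n=N(z_{\rm UE}+1)$. Its base stations form disjoint sets $\mathcal M,\mathcal S_1,\dots,\mathcal S_N$. The set $\mathcal M$ contains $z_{\rm BS}$ macro cells that cover all clients. The *bundles* $\mathcal S_1,\dots,\mathcal S_{N-1}$ have size $s$, and $\mathcal S_N$ has size $v$. A client at site $j$ reaches $\mathcal M\cup\mathcal S_{j-1}\cup\mathcal S_j$, where $\mathcal S_0=\mathcal S_N$.

**Theorem 4** (Communication Cost of Ring Networks). *The ring network has $\kappa=z_{\rm BS}+s+v$, $\omega=s+v/(N-1)$ and*
$$R^*=\frac{N-1}{v}.$$
*In every scheme, each client uploads at least $2(N-1)d$ symbols, and*
$$C\ge(2n+N)(N-1)d.$$
*The last bound is attained when $z_{\rm BS}=0$ and $v=s$.*

The proof is in Appendix C. For comparison, the lower bound of [1, Thm. 1] is at most $(n+1)(z_{\rm BS}+1)d$.

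The growth needs both requirements. Without outages, the same network has load $1/\omega<1/s$. With outages but a trusted federator, the scheme with $\ell=1$ and $k=s+v$ has load $1/v$. It then hides each gradient from any $z_{\rm BS}$ base stations, because a client's remaining blocks can produce every syndrome.

### B. The Threshold for Bounded Load

**Theorem 5** (Connectivity Threshold). *For an arbitrary network, let $v=\kappa-z_{\rm BS}-s$.*

1. *A scheme exists if and only if $v\ge1$. In that case $R^*\ge1/v$.*
2. *If $v>s$, that is, $\kappa\ge z_{\rm BS}+2s+1$, then $R^*<2/(v-s)$.*
3. *If $v\ge1$ and $z_{\rm UE}=0$, then $R^*\le(n-1)/v$.*

The proof is in Appendix D. By Theorem 4, the load can grow linearly in $n$ for every $1\le v\le s$ and all fixed collusion thresholds. The threshold in part 2 is therefore sharp. For $z_{\rm UE}=0$ and $1\le v\le s$, the bound in part 3 is the exact worst case among networks with $n\ge3$ clients and connectivity $\kappa$.

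## VI. Conclusion

We studied one-round private aggregation through base stations that may fail. For one outage in any network, and for any number of outages in linked networks, the optimal load is $1/(\omega-s)$. It can be linear in the number of clients, and $z_{\rm BS}+2s+1$ is the least connectivity that always keeps the load bounded.

We have not determined $R^*$ for $s\ge2$ in networks that are not $s$-linked, and the formula does not extend to all of them. For example, take four clients, one base station per pair, $z_{\rm BS}=z_{\rm UE}=0$ and $s=2$. Then $\kappa=3$, so a scheme exists, although $\omega=2=s$. We also leave open the minimum total cost in general networks, where unequal message lengths may help.

## Appendix

### A. Proof of Proposition 1

A partition into two parts shows $\omega\le b$, so $k\le b\ell<Q$. Suppose that the affine span of the $f_i$ has dimension $r\ge1$. Then $r\le n-1$.

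Choose affinely independent $f_{i_0},\dots,f_{i_r}$. Let $\Lambda_j$ be the affine span of $f_{i_0},\dots,f_{i_j}$, and let $\Lambda_{-1}=\emptyset$. The sets $\{i:f_i\in\Lambda_j\setminus\Lambda_{j-1}\}$ form a partition $\mathcal P$ of $\mathcal H$ into $r+1$ nonempty parts. Polynomials taken from distinct parts are affinely independent.

Let $F$ be the $r$-dimensional span of all differences $f_i-f_{i'}$. Let $F_u\subseteq F$ be spanned by the differences with $u\in\mathcal T_i\cap\mathcal T_{i'}$. Then $\dim F_u\ge\max\{m_u-1,0\}$, and so
$$\sum_u\dim F_u\ge\Delta(\mathcal P)\ge\omega r.$$

For a basis $h_1,\dots,h_r$ of $F$, put
$$D(X)=\det\big[h_a(\gamma^{j-1}X)\big]_{a,j\in[r]}.$$
A change of basis multiplies $D$ by a nonzero constant. Take a monic basis with distinct degrees $e_a<k$. The coefficient of $X^{e_1+\dots+e_r}$ is then the Vandermonde determinant of the distinct elements $\gamma^{e_a}$. Hence $D\ne0$, and $\deg D\le r(k-1)$.

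Every polynomial in $F_u$ vanishes at $\alpha_{u,1},\dots,\alpha_{u,\ell}$. Extend a basis of $F_u$ to one of $F$. For each $t\le\ell-r+1$, the first $\dim F_u$ rows of the matrix are divisible by $X-\alpha_{u,t}$. Counting the roots of $D$ with multiplicity gives
$$r(k-1)\ge(\ell-r+1)\,\omega r\ge(\ell-n+2)\,\omega r\ge kr,$$
a contradiction. ∎

### B. Proof of Theorem 2

Fix a coalition. Call a tuple of words $(\mathbf e_i)_{i\in\mathcal H}$ *invisible* if $\sum_i\mathbf e_i=\mathbf 0$ and each $\mathbf e_i$ vanishes outside the blocks in $\mathcal U_i\setminus\mathcal B$. Let $\mathcal I$ be the linear space of syndrome tuples $(\operatorname{syn}(\mathbf e_i))_{i\in\mathcal H}$ of invisible tuples. It lies in the space $\mathcal Z$ of tuples in $(\mathbb F_Q^k)^{\mathcal H}$ with sum zero. We claim that $\mathcal I=\mathcal Z$.

Take a linear functional vanishing on $\mathcal I$, and read its coefficients as polynomials $(f_i)_{i\in\mathcal H}$ of degree less than $k$. Every invisible tuple then satisfies
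$$\sum_{i\in\mathcal H}\sum_{u,t}e_{i,u,t}\,f_i(\alpha_{u,t})=0.$$
Let $i\ne i'$ and $u\in(\mathcal U_i\cap\mathcal U_{i'})\setminus\mathcal B$. Take $\mathbf e_i=-\mathbf e_{i'}$ to be the unit vector at $(u,t)$, and all other words zero. This gives $f_i(\alpha_{u,t})=f_{i'}(\alpha_{u,t})$. By Proposition 1, all $f_i$ are equal, so the functional vanishes on $\mathcal Z$. This proves the claim.

Now let $\mathbf g$ and $\mathbf g'$ be gradient tuples that agree on $\mathcal C$ and have the same sum. By the claim, there is an invisible tuple with $\operatorname{syn}(\mathbf e_i)=(\mathbf 0_{s\ell},\mathbf g_i'-\mathbf g_i)$ for all $i\in\mathcal H$. The translation $\mathbf x_i\mapsto\mathbf x_i+\mathbf e_i$ maps the uniform distribution on encodings of $\mathbf g$ to that on encodings of $\mathbf g'$. It changes no output, no message to $\mathcal B$, and nothing held by $\mathcal C$. Hence $\mathcal O$ has the same distribution under $\mathbf g$ and $\mathbf g'$. ∎

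### C. Proof of Theorem 4

Every site contains an honest client, whatever the coalition.

*Connectivity.* A partition of $\mathcal H$ into two parts either splits a site or cuts the ring in at least two places. In both cases, the parts share $\mathcal M$ and at least two bundles. Thus $\kappa\ge z_{\rm BS}+s+v$. Separating site $N$ from the rest gives equality.

*Load.* Fix a coalition and a partition of $\mathcal H$ into $p$ parts. Let $\Delta_0$ be the contribution of all bundles to $\Delta(\mathcal P)$ before $\mathcal B$ is removed. Each macro cell contributes exactly $p-1$, and removing any base station costs at most $p-1$. Hence $\Delta(\mathcal P)\ge\Delta_0$.

We show by induction on $p$ that
$$\Delta_0\ge(p-1)\Big(s+\frac v{N-1}\Big).$$
This is trivial for $p=1$. If two parts contain clients of the same site, merging them lowers $p$ by one and $\Delta_0$ by at least $s+v$, so the induction applies. If no site is split and $p\ge2$, then $p\le N$ and at least $p$ bundles join different parts. In that case $\Delta_0\ge s(p-1)+v$, which suffices.

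Equality holds for $\mathcal B=\mathcal M$ and the partition into sites, so $\omega=s+v/(N-1)$. The sets $\mathcal M\cup\mathcal S_j$ for $j<N$ show that the network is $s$-linked. Theorem 3 gives $R^*=(N-1)/v$.

*Outputs.* Apply Theorem 1 with $\mathcal B=\mathcal M$ and the partition into sites. For a bundle $\mathcal S$, use the path obtained by cutting the ring at $\mathcal S$, and label its edges with the other bundles. Then (2) reads $L(\mathcal S)\ge(N-1)d$.

*Uploads.* Fix a client $i$ at site $j$, and let $\mathcal S,\mathcal S'$ be its two bundles in either order. Let $\mathcal B=\mathcal M$, and let $\mathcal C$ be the other clients at site $j$. In the proof of Theorem 1, use the partition into sites and assign no base station to $j$. Take the path obtained by cutting at $\mathcal S$, rooted at $j$.

The only child of $j$ has subtree $\mathcal A=[N]\setminus\{j\}$ and label $\mathcal S'$. By (4), $\psi(\mathcal A,\mathcal S')\le L(\mathcal V\setminus\mathcal S')$. Since $\mathcal V_{\mathcal A}=\mathcal V$, we obtain
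$$\mathrm H(\sigma_{\mathcal A}\mid E,Z_j,\mathbf y_{\mathcal V\setminus\mathcal S'})=0.$$
Let $X=(\mathbf x_{i,u})_{u\in\mathcal S}$, which is a function of $Z_j$. The pair $(\sigma_{\mathcal A},\mathbf y_{\mathcal V\setminus\mathcal S'})$ is a function of $(E,X,Z_{\mathcal A})$, and $Z_j$ is independent of $Z_{\mathcal A}$ given $(E,X)$. So $Z_j$ may be replaced by $X$ in the last display. By privacy,
$$\mathrm H(X)\ge \mathrm H(\sigma_{\mathcal A}\mid E,\mathbf y_{\mathcal V\setminus\mathcal S'})\ge \mathrm H(\sigma_{\mathcal A}\mid\mathbf g^\Sigma,\mathbf g_{\mathcal C})=(N-1)d.$$

Each client thus sends at least $(N-1)d$ symbols to each of its two bundles. Adding the outputs of the $N$ bundles gives the bound on $C$. For $z_{\rm BS}=0$ and $v=s$, there are $(2n+N)s$ links, and the scheme of Remark 1 uses $(N-1)d/s$ symbols on each. ∎

### D. Proof of Theorem 5

Suppose $\kappa>z_{\rm BS}$. In any partition with $p\ge2$, each part reaches at least $\kappa-z_{\rm BS}$ honest base stations with $m_u\ge2$. For these, $m_u-1\ge m_u/2$. Hence $\Delta(\mathcal P)\ge p(\kappa-z_{\rm BS})/2$, and
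$$\omega>\frac{\kappa-z_{\rm BS}}2.\tag{6}$$

*Part 1.* Take $\mathcal C$ and two parts attaining $\kappa$. Put as many of their common base stations as allowed into $\mathcal B$, and as many of the rest as allowed into the label of the single tree edge. Then (3) gives $R\max\{v,0\}\ge1$.

Conversely, let $v\ge1$. Deleting any $s$ base stations leaves connectivity greater than $z_{\rm BS}$. By (6) and Theorem 3, the remaining network has a scheme for zero outages. Repeat these $\binom bs$ schemes to reach a common length $d$, and run them all on the same gradients with independent randomness. Every outage leaves one of them intact. In each, the distribution of the observation depends only on $(\mathbf g^\Sigma,\mathbf g_{\mathcal C})$, so the same holds jointly.

*Part 2.* By (6), $\omega-s>(v-s)/2$. Apply Theorem 3.

*Part 3.* We route shares along disjoint paths, as in secure message transmission [19]. Client $n$ draws $\mathbf a_1,\dots,\mathbf a_{n-1}$ uniformly subject to $\sum_j\mathbf a_j=\mathbf g_n$. For each $j<n$, an independent instance delivers $\mathbf g_j+\mathbf a_j$ to the federator as follows.

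Suppose that a set of base stations separates $j$ from $n$ in the graph of clients and base stations. It then contains $\mathcal U_{\mathcal A}\cap\mathcal U_{[n]\setminus\mathcal A}$, where $\mathcal A$ is the set of clients still reachable from $j$, so it has size at least $\kappa$. By the max-flow min-cut theorem, there are $\kappa$ simple paths from $j$ to $n$ that pairwise share no base station.

Consider a virtual network of two clients, holding $\mathbf g_j$ and $\mathbf a_j$, with $\kappa$ common base stations. Its value of $\omega$ is $\kappa-z_{\rm BS}$. The scheme of Section IV with $\ell=1$ and $k=\kappa-z_{\rm BS}$ satisfies (5) and has load $1/v$.

Each path emulates one virtual base station. Its two end clients send their shares into the path. Each interior client draws a fresh uniform $r$, and sends $r$ to one neighbor on the path and $-r$ to the other. Each base station on the path outputs the sum of its two inputs. These outputs are uniform subject to their sum being the virtual output. An outage affects at most $s$ paths, so the federator recovers $\mathbf g_j+\mathbf a_j$.

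A coalition meets at most $z_{\rm BS}$ paths. Its observation on such a path can be simulated from the two shares, and on any other path from the virtual output. By Theorem 2, its observation in instance $j$ has a distribution depending only on $\mathbf g_j+\mathbf a_j$. The tuple $(\mathbf g_j+\mathbf a_j)_{j<n}$ is uniform subject to its sum being $\sum_i\mathbf g_i$, which proves privacy. Each instance uses each link at most once, so the load is at most $(n-1)/v$. ∎
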